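# Sharp mixing rates for time series with smooth conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for conditional density estimators such as FlexCodeTS assume both that the density is smooth and that the series is mixing. This paper determines how much of the second assumption follows from the first. Consider a stationary autoregression with $d$ lags whose lag vector has a density bounded above and below. Suppose that the conditional density has Sobolev smoothness $\gamma>1/2$ in the response, with mean squared radius $C$. No regularity in the lags is required, and the conditional density may vanish. We show that the series is always strongly mixing and find the worst possible rate. Geometric mixing is guaranteed if and only if $d\le 2\gamma+1$. With more lags, the worst rate is an explicit power. In both cases the longest memory is of order $C^{\theta}$, where $\theta=\max\{1/(2\gamma-1),\,2/(2\gamma+1)\}$.

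**Keywords:** conditional density estimation, time series, strong mixing, maximal correlation

## 1 Introduction

A conditional density can be learned from one trajectory only if the trajectory explores the space of covariates. This is usually ensured by a mixing assumption. For instance, Grivol et al. (2023) extend the FlexCode estimator of Izbicki and Lee (2017) to time series. Their explicit rate for this estimator, FlexCodeTS, assumes among other things that $f(y|\mathbf u)$ is Sobolev smooth in $y$, that the covariate density is bounded above and below, and that the series mixes geometrically.

When the covariates are lags of the response, these assumptions are linked, because $f$ generates the dynamics. One can therefore ask how long a series can remember if its conditional density is smooth in the response.

Most criteria for mixing rest on other properties of $f$. A transition density that is bounded away from zero gives geometric mixing (Beare, 2010; Longla and Peligrad, 2012). Continuity in the *lags* allows strong Feller and conductance arguments (Meyn and Tweedie, 1993; Lovász and Simonovits, 1993). With a single lag, time reversal makes these arguments available under smoothness in $y$, so the qualitative fact of mixing is classical in that case. Regularity of densities can also convert other forms of weak dependence into strong mixing (Heinrichs, 2026), but the decay of dependence is then an input.

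The closest result that we know is Theorem 3 of Longla (2014). For one lag and a uniform marginal, it bounds the maximal correlation by two integrals of $|\partial_y f|$. The bound is informative only when the sum of these integrals is below 12. We know of no sharp bound for a large smoothness radius, nor of a result on the role of the number of lags.

This paper gives matching upper and lower bounds for every smoothness $\gamma>1/2$ and every number of lags $d$. There are two transitions. At $d=2\gamma+1$, the worst decay changes from geometric to polynomial. At $\gamma=3/2$, the slowest series changes from one that switches between regimes to one that diffuses.

Section 2 recalls FlexCodeTS and the mixing coefficients. Section 3 states the bounds and their consequences for estimation. Section 4 describes the extremal series. All proofs are in the Appendix.

## 2 Methodology

Let $(Y_t)_{t\in\mathbb Z}$ take values in $[0,1]$, and let $\mathbf U_t=(Y_{t-1},\dots,Y_{t-d})$. We use the cosine basis, $\phi_0=1$ and $\phi_i(y)=\sqrt2\cos(\pi i y)$, and write
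$$f(y|\mathbf u)=\sum_{i\ge0}\beta_i(\mathbf u)\phi_i(y),\qquad \beta_i(\mathbf u)=\mathbb E[\phi_i(Y_t)\mid \mathbf U_t=\mathbf u].$$
FlexCodeTS fits the first $I$ nonconstant coefficients by regression and returns $\hat f_I=1+\sum_{i=1}^I\hat\beta_i\phi_i$. Its error is the conditional density estimation (CDE) loss,
$$L(\hat f_I,f)=\iint\big(\hat f_I(y|\mathbf u)-f(y|\mathbf u)\big)^2\,dy\,d\mathbb P(\mathbf u).$$
Smoothness is measured by the Sobolev seminorm
$$|q|_\gamma^2=\sum_{i\ge1}(\pi i)^{2\gamma}\langle q,\phi_i\rangle^2 .$$

**Definition 1 (Mixing coefficients).** Let $\mathcal F_0$ and $\mathcal F^k$ be generated by the pairs $(\mathbf U_t,Y_t)$ with $t\le0$ and with $t\ge k$, respectively. Set
$$\alpha(k)=\sup_{E\in\mathcal F_0,\,E'\in\mathcal F^k}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|.$$
The maximal correlation $\rho(X,Y)$ is the supremum of the correlations between square-integrable functions of $X$ and of $Y$. We write $\rho(k)$ for the maximal correlation between $\mathcal F_0$ and $\mathcal F^k$. Thus $4\alpha(k)\le\rho(k)$.

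## 3 Theory

We work under three assumptions.

**Assumption 2 (Autoregression).** The series is stationary, and the density of $Y_t$ given the entire past is $f(\cdot|\mathbf U_t)$.

**Assumption 3 (Smoothness in the response).** For some $\gamma>1/2$ and $C\ge1$, the radius $c(\mathbf u)=|f(\cdot|\mathbf u)|_\gamma$ satisfies $\mathbb E[c^2(\mathbf U_0)]\le C$.

**Assumption 4 (Bounded design).** $\mathbf U_0$ has a density on $[0,1]^d$ with values in $[1/R,R]$.

Assumption 3 follows from the Sobolev condition of Grivol et al. (2023), and Assumption 4 is the first half of their density condition. We do not use its second half, which bounds the density of $\mathbf U_j$ given $\mathbf U_0$. No such density exists for $j=1$ when $d\ge2$.

The results involve the exponents
$$\theta=\max\Big\{\frac1{2\gamma-1},\frac2{2\gamma+1}\Big\},\qquad \zeta=\Big(1-\frac{2\gamma+1}d\Big)_+,\qquad \lambda=\frac1{\theta\zeta}\quad\text{if }\zeta>0 .$$
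The letter $A$ denotes a sufficiently large constant. Unless stated otherwise, it depends only on $(\gamma,d,R)$.

### 3.1 General bound on the maximal correlation

The first result holds for an arbitrary covariate.

**Theorem 5.** Let $X$ be any random element, and let $Y\in[0,1]$ have conditional density $f(\cdot|X)$ and a marginal density with values in $[1/R,R]$. If $\gamma>1/2$ and $\bar c=\mathbb E\,|f(\cdot|X)|_\gamma<\infty$, then
$$1-\rho^2(X,Y)\ge\frac1{A(1+\bar c)^{2\theta}},$$
where $A$ depends only on $(\gamma,R)$. The exponent $2\theta$ cannot be lowered.

### 3.2 Mixing rates with $d$ lags

With several lags, Theorem 5 has to be applied given the $d-1$ values that $\mathbf U_t$ and $\mathbf U_{t+1}$ share. Assumption 3 allows the radius to be very large for rare configurations of these values. The next theorem identifies when this slows the series down.

**Theorem 6.** Let $\alpha^*(k)$ be the supremum of $\alpha(k)$ over all series that satisfy Assumptions 2–4. The following hold for all $k\ge1$.

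**(a)** If $d\le2\gamma+1$, every such series satisfies
$$\rho(k)\le2\exp\{-k/(AC^\theta)\}.\tag{1}$$
Conversely, $\alpha^*(k)\ge A^{-1}\exp\{-Ak/C^\theta\}$ whenever $C\ge A$.

**(b)** If $d>2\gamma+1$, then
$$A^{-1}\min\{1,C^\theta/k\}^{\lambda}\le\alpha^*(k)\le A\min\{1,C^\theta/k\}^{\lambda}.$$
Moreover, a single series with $C=R=1$ has $\alpha(k)=k^{-\lambda+o(1)}$ as $k\to\infty$.

Some values of the worst rate are shown below.

| | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| $\gamma=3/4$ | geometric | $k^{-3}$ | $k^{-1}$ | $k^{-2/3}$ |
| $\gamma=1$ | geometric | geometric | $k^{-5/2}$ | $k^{-10/7}$ |
| $\gamma=2$ | geometric | geometric | geometric | $k^{-5}$ |

A uniform bound on the radius, or on the density, removes the polynomial regime.

**Theorem 7.** Under Assumptions 2–4, inequality (1) holds for every $d$ if $\sup_{\mathbf u}c^2(\mathbf u)\le C$. It also holds for every $d$ if $f\le M$, with $A$ depending additionally on $M$.

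In particular, the cutoff of a FlexCodeTS model limits its memory, however irregular its regression functions are.

**Corollary 8.** Under Assumptions 2 and 4, suppose that $\beta_i\equiv0$ for all $i>I$, where $I\ge1$. Then
$$\rho(k)\le2\exp\{-k/(AI^2)\},$$
where $A$ depends only on $(d,R)$. The order $I^2$ is attained.

### 3.3 Estimation without a mixing assumption

The empirical CDE loss of a fixed bounded candidate is the average of a bounded function. Theorem 6 determines when such averages have the usual accuracy.

**Corollary 9.** Under Assumptions 2–4, let $\bar h_T=T^{-1}\sum_{t=1}^Th(\mathbf U_t,Y_t)$, where $|h|\le1$.

- If $\gamma\ge1$, or if $\gamma<1$ and $d<(2\gamma+1)/(2-2\gamma)$, then $\mathbb V[\bar h_T]\le AC^\theta/T$. Also, $\sqrt T(\bar h_T-\mathbb E\bar h_T)$ has a normal limit, possibly degenerate.
- If $\gamma<1$ and $d>(2\gamma+1)/(2-2\gamma)$, then $\lambda<1$, and the supremum of $\mathbb V[\bar h_T]$ over series and functions $h$ is at least $T^{-\lambda}/A$.

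Next, consider FlexCodeTS with partition regression. Given a finite partition $\mathcal P$ of $[0,1]^d$, let $\hat\beta_i$ on a cell $B$ be the average of the $\phi_i(Y_t)$ with $1\le t\le T$ and $\mathbf U_t\in B$. Set it to zero on empty cells. Let $f_B$ be the density of $Y_0$ given $\mathbf U_0\in B$.

**Corollary 10.** Under the conditions of Theorem 6(a) or Theorem 7,
$$\mathbb E\,L(\hat f_I,f)\le \frac{C}{I^{2\gamma}}+\sum_{B\in\mathcal P}\int_B\|f(\cdot|\mathbf u)-f_B\|_2^2\,d\mathbb P(\mathbf u)+\frac{AC^\theta I\,|\mathcal P|}{T}.$$

This bound allows threshold models, in which $f$ jumps as a function of the lags.

Suppose instead that $|f(y|\mathbf u)-f(y|\mathbf u')|\le M_0\|\mathbf u-\mathbf u'\|$, as in Grivol et al. (2023). Averaging over $\mathbf u'$ gives $f\le R+M_0\sqrt d$, so Theorem 7 applies. Cubes of side $\delta$ then give a loss of order $I^{-2\gamma}+\delta^2+I/(T\delta^d)$, and hence the rate $T^{-2\gamma/(2\gamma+1+d\gamma)}$. This is the usual anisotropic rate, familiar from independent data (Efromovich, 2007) and from mixing chains (Lacour, 2007; see also Sart, 2014). Here the mixing is a consequence of the other assumptions.

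## 4 Examples

### 4.1 The slowest series

There are two ways to hold a chain with a uniform marginal inside an interval of length $a$ for $n$ steps.

1. **Regime.** The next value is drawn from a plateau over the interval, with edges of width about $a/n$. The mean squared radius is of order $a^{-2\gamma}n^{2\gamma-1}$.
2. **Diffusion.** The chain takes steps of size about $a/\sqrt n$. The mean squared radius is of order $a^{-2\gamma}n^{\gamma+1/2}$.

The smaller of these costs is $a^{-2\gamma}n^{1/\theta}$, and they agree at $\gamma=3/2$.

With $d$ lags, the mechanism needs to act only while the last $d-1$ values lie in the interval. Its cost falls to $a^{d-1-2\gamma}n^{1/\theta}$. Hence small intervals become arbitrarily cheap traps exactly when $d>2\gamma+1$. Appendix A.3 gives the details.

### 4.2 Series that never mix

None of the assumptions can simply be dropped.

- **Without Assumption 2.** A mixture of two i.i.d. sequences, whose densities are distinct positive cosine polynomials, satisfies the other assumptions and is not ergodic.
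- **With $\gamma<1/2$.** Draw $Y_t$ uniformly from the half of $[0,1]$ that contains $Y_{t-d}$. The uniform design is stationary and $\beta_i=O(1/i)$, but the series is not mixing.
- **Without Assumption 4.** A chain that stays forever in one of two disjoint smooth bumps is not ergodic.

## 5 Conclusions

For an autoregression with bounded design, the smoothness that controls the truncation bias of FlexCodeTS also controls the dependence of the data. It gives geometric mixing for up to $2\gamma+1$ lags and a sharp polynomial rate beyond that number.

The constants were not optimized in $d$ or $R$, and the endpoint $\gamma=1/2$ is not treated. Exogenous covariates need a separate assumption, since $f$ does not govern their dynamics.

## A Proofs

**Notation 11.** The symbol $\lesssim$ hides constants that depend only on $(\gamma,d,R)$, and only on $(\gamma,R)$ in Section A.1. Let $\kappa=2/(2\gamma-1)$. A function with $|q|_\gamma<\infty$ is identified with its uniformly convergent cosine series. It is then continuous, even and 2-periodic on $\mathbb R$.

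We use the following consequence of the Cauchy–Schwarz inequality:
$$\mathbb P(H\ne0)\le\tfrac12\quad\Longrightarrow\quad\mathbb E[H^2]\le2\,\mathbb V[H].\tag{2}$$

### A.1 Proof of Theorem 5

**Lemma 12.** There is $b=b(\gamma,R)>0$ with the following property. If $0\le q\le R$ and $|q|_\gamma\le\nu$, then $|q(y)-q(y')|\le1/(2R)$ whenever $|y-y'|\le b\nu^{-\kappa}$.

*Proof.* If $\nu=0$, then $q$ is constant. Otherwise, fix an even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. For $N>0$, let $q_N=q*N\chi(N\,\cdot)$. Then $\|q_N'\|_\infty\le RN\|\chi'\|_1$. By Cauchy–Schwarz,
$$\|q-q_N\|_\infty\le\sqrt2\sum_{\pi i>N}|\langle q,\phi_i\rangle|\lesssim\nu N^{1/2-\gamma}.$$
Take $N$ to be a large multiple of $\nu^\kappa$, so that $\|q-q_N\|_\infty\le1/(8R)$. Then take $b$ small. ∎

The next lemma strengthens Theorem 5 for functions with small support.

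**Lemma 13 (Local inequality).** In the setting of Theorem 5, write $c(X)=|f(\cdot|X)|_\gamma$. Let $H$ be a square-integrable function of $X$, and set $a=\mathbb P(H\ne0)$ and $c_H=\mathbb E[c(X)\mathbb I(H\ne0)]$. Then
$$\mathbb V[H]\lesssim\big(1+a^{\gamma-1/2}c_H\big)^{2\theta}\;\mathbb E\,\mathbb V[H|Y].$$

*Proof.* Assume $a>0$. Clipping $H$ to $[-n,n]$ preserves $a$ and $c_H$, so we may also assume that $H$ is bounded.

*Step 1: nearby responses give overlapping predictions of $H$.* For a Borel set $K\subset\mathbb R$, define
$$q_K(y)=\mathbb E[\mathbb I(H\in K)f(y|X)],\qquad \nu(K)=\mathbb E\big[c(X)\mathbb I(H\in K\setminus\{0\})\big]+c_H\,\mathbb I(0\in K).$$
The measure $\nu$ has mass $2c_H$. By Minkowski's inequality, applied to whichever of $K$ and $K^c$ omits 0,
$$\min\{|q_K|_\gamma,|q_{K^c}|_\gamma\}\le\nu(K).\tag{3}$$

Since $\sup_yf(y|X)\lesssim1+c(X)$ is integrable, the marginal density $q_{\mathbb R}$ is continuous and lies in $[1/R,R]$ everywhere. The law of $H$ given $Y=y$ is $K\mapsto q_K(y)/q_{\mathbb R}(y)$. Its mean $e(y)$ and standard deviation $s(y)$ are continuous, even and 2-periodic. Let
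$$K(y)=[\,e(y)-4Rs(y),\;e(y)+4Rs(y)\,].$$
Chebyshev's inequality gives $q_{K(y)^c}(y)\le1/(16R)$, and hence $q_{K(y)}(y)\ge15/(16R)$.

If $K(y)$ and $K(y')$ are disjoint, it follows that both $q_{K(y)}$ and $q_{K(y)^c}$ change by at least $7/(8R)$ between $y$ and $y'$. By (3) and Lemma 12,
$$|y-y'|\le b\,\nu(K(y))^{-\kappa}\quad\Longrightarrow\quad K(y)\cap K(y')\ne\emptyset.\tag{4}$$

*Step 2: a chain across an interval.* Fix $J=[x,x+\ell]\subset[0,1]$. Let $J^*=[x-\ell,x+2\ell]$ and $\mathcal E=\int_{J^*}s^2$. Let $y_0$ minimize $s$ on $[x-\ell,x]$. Given $y_j$, put
$$K_j=K(y_j),\qquad s_j=s(y_j),\qquad r_j=\min\{\ell,\;b\,\nu(K_j)^{-\kappa}\},$$
and let $y_{j+1}$ minimize $s$ on $[y_j+r_j/2,\,y_j+r_j]$. Stop at the first $n$ with $y_n\ge x+\ell$. This $n$ is finite because the $r_j$ are bounded below. All the intervals used lie in $J^*$, and $\sum_{j<n}r_j\le6\ell$.

Let $s^*$ be the uncentered Hardy–Littlewood maximal function of $s\,\mathbb I_{J^*}$. Then $s_{j+1}\le2s^*$ on $[y_j,y_{j+1}]$. Since the maximal operator is bounded on $L^2(\mathbb R)$,
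$$s_0^2\le\mathcal E/\ell,\qquad\sum_{j<n}r_js_{j+1}^2\le8\int(s^*)^2\lesssim\mathcal E.\tag{5}$$
By (4), consecutive $K_j$ intersect, so $\Gamma=\bigcup_{j\le n}K_j$ is an interval.

*Step 3: the length of $\Gamma$.* Call $j$ a leader if $j=0$ or $s_j>s_{j-1}/2$. For a leader $j$, let $G_j$ be the union of the $K_i$ from $i=\max(j-1,0)$ up to the index just before the next leader, or up to $n$ if there is none. The $s_i$ at least halve at each non-leader, so $G_j$ is an interval of length at most $32Rs_j$.

The $G_j$ cover $\Gamma$. Pass to a minimal subcover, in which each point lies in at most two intervals. Let $\mathcal J$ be its set of nonzero indices, and put $x_j=r_{j-1}/\ell$ for $j\in\mathcal J$. The definition of $r_{j-1}$ and the inclusion $K_{j-1}\subset G_j$ give
$$x_j^{-1/\kappa}\le x_j+(\ell/b)^{1/\kappa}\nu(G_j).$$
Therefore
$$\sum_{\mathcal J}x_j\le6,\qquad\sum_{\mathcal J}x_j^{-1/\kappa}\lesssim Z:=1+\ell^{\gamma-1/2}c_H.$$

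These bounds imply $\sum_{\mathcal J}x_j^{-1}\lesssim Z^{2\theta}$:

- If $\gamma\le3/2$, then $2\theta=\kappa\ge1$ and $\sum x_j^{-1}\le(\sum x_j^{-1/\kappa})^\kappa$.
- If $\gamma>3/2$, then $2\theta<1$, and Hölder's inequality applies to $x_j^{-1}=(x_j^{-1/\kappa})^{2\theta}x_j^{1-2\theta}$.

By Cauchy–Schwarz and (5),
$$|\Gamma|^2\lesssim s_0^2+\Big(\sum_{\mathcal J}r_{j-1}s_j^2\Big)\Big(\sum_{\mathcal J}r_{j-1}^{-1}\Big)\lesssim Z^{2\theta}\mathcal E/\ell.$$
For every $y\in J$, (4) shows that $K(y)$ meets $\Gamma$. Thus $|e(y)-e(y_0)|\le|\Gamma|+4Rs(y)$, and
$$\mathbb E\big[(H-e(y_0))^2\,\mathbb I(Y\in J)\big]\lesssim Z^{2\theta}\int_{J^*}s^2.\tag{6}$$

*Step 4: localization.* Note that $\int_{-1}^2s^2\le3R\,\mathbb E\,\mathbb V[H|Y]$. If $a>1/(2R)$, the lemma follows from (6) with $J=[0,1]$.

Otherwise, split $[0,1]$ into equal intervals $J$ of length $\ell\in[2Ra,4Ra]$. Each satisfies $\mathbb P(H\ne0\mid Y\in J)\le1/2$. By (2), $\mathbb E[H^2\mathbb I(Y\in J)]$ is at most twice the left side of (6). The sets $J^*$ have bounded overlap, so summing over $J$ completes the proof. ∎

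*Proof of Theorem 5.* The quantity $1-\rho^2(X,Y)$ is the infimum of $\mathbb E\,\mathbb V[H|Y]/\mathbb V[H]$ over nonconstant square-integrable functions $H$ of $X$. Apply Lemma 13, using $a\le1$ and $c_H\le\bar c$. Sharpness is proved in Section A.3. ∎

### A.2 Proof of the upper bounds in Theorems 6 and 7

**Notation 14.** Let $W_j=(Y_j,\dots,Y_{j+d-1})$ and $V_j=(Y_{j+1},\dots,Y_{j+d-1})$, where $V_j$ is empty if $d=1$. For a bounded function $H$ of $W_1$ and $1\le j\le d$, set
$$\mathcal D(H)=\mathbb E\,\mathbb V[H|W_{d+1}],\qquad a_j=\mathbb P(H\ne0\mid V_j),\qquad C_j=\mathbb E[c^2(\mathbf U_{j+d})\mid V_j].$$
Assumptions 2–4 hold throughout this section. In particular, $\mathbb E C_j\le C$.

**Lemma 15.** For every $\Theta\ge1$ and $1\le j\le d$,
$$\mathbb E\big[\mathbb V[H|V_j]\,\mathbb I(C_ja_j^{2\gamma}\le\Theta)\big]\lesssim\Theta^\theta\,\mathcal D(H).$$

*Proof.* Conditionally on $V_j$, apply Lemma 13 with $X=(Y_1,\dots,Y_{j+d-1})$ and $Y=Y_{j+d}$. Since $(V_j,Y)=W_{j+1}$, the density of $Y$ given $V_j$ lies in $[R^{-2},R^2]$. By Cauchy–Schwarz, $c_H\le(a_jC_j)^{1/2}$. Hence the left side is $\lesssim\Theta^\theta\,\mathbb E\,\mathbb V[H|W_{j+1}]$.

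The sequence $(W_i)$ is a Markov chain, so
$$\mathbb E\,\mathbb V[H|W_{j+1}]=\mathbb E\,\mathbb V[H|W_{j+1},W_{d+1}]\le\mathcal D(H).\qquad∎$$

**Lemma 16.** $\mathbb V[H]\lesssim\sum_{j=1}^d\mathbb E\,\mathbb V[H|V_j]$.

*Proof.* Norms are in $L^2(\mathbb P)$. Let $H_j=\mathbb E[H|Y_j,\dots,Y_d]$, $H_{d+1}=\mathbb EH$ and $\varepsilon_j=\|H-H_j\|$. Then $\varepsilon_1=0$ and $\varepsilon_{d+1}^2=\mathbb V[H]$.

Both $H_j$ and $\mathbb E[H|V_j]$ are functions of $W_j$, and the second does not involve $Y_j$. Let $\bar H_j$ be the Lebesgue integral of $H_j$ over $y_j$. Under Lebesgue measure, $\bar H_j$ is the projection of $H_j$ onto the functions of $V_j$. Assumption 4 therefore gives
$$\|H_j-\bar H_j\|\le R\,\|H_j-\mathbb E[H|V_j]\|.$$
Since $\bar H_j$ depends only on $Y_{j+1},\dots,Y_d$,
$$\varepsilon_{j+1}\le\|H-\bar H_j\|\le(1+R)\varepsilon_j+R\,\|H-\mathbb E[H|V_j]\|.$$
Iterating over $j$ proves the lemma. ∎

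The next lemma adapts the entropy proof of the inequality of Loomis and Whitney (1949) to sliding windows.

**Lemma 17.** Let $\mu=\mathbb P(H\ne0)>0$ and $A_0=32dR^3$. Then
$$\mathbb P\big(\min_ja_j>A_0\mu^{1/d}\ \big|\ H\ne0\big)\le1/32.$$

*Proof.* Let $\mathbb Q=\mathbb P(\cdot\mid H\ne0)$. Under $\mathbb Q$, let $q_j$ be the density of $Y_j$ given $(Y_{j+1},\dots,Y_d)$, and let $\tilde q_j$ be its density given $V_j$. Evaluate both at the observed values.

The product $\prod_jq_j$ is the $\mathbb Q$-density of $W_1$, so it is at least $1/(R\mu)$, $\mathbb Q$-almost surely. The $\mathbb Q$-density of $W_j$ is at most $R/\mu$, and that of $V_j$ is at least $a_j/(R\mu)$. Hence $\tilde q_j\le R^2/a_j$.

Because $V_j$ contains $Y_{j+1},\dots,Y_d$, conditioning on $V_j$ gives $\mathbb E_{\mathbb Q}[q_j/\tilde q_j]\le1$. By Markov's inequality, with $\mathbb Q$-probability at least $31/32$ we have $q_j\le32d\,\tilde q_j$ for all $j$. On this event,
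$$\prod_ja_j\le R(32dR^2)^d\mu\le A_0^d\,\mu.\qquad∎$$

**Lemma 18.** Suppose that $0\le H\le1$, that $\mu=\mathbb P(H>0)\in(0,1/2]$, and that $\mathbb P(H=1)\ge\mu/8$. Then
$$\mu\lesssim(C\mu^{-\zeta})^\theta\,\mathcal D(H).$$
If $f\le M$, this holds with $\zeta$ replaced by 0 and a constant that also depends on $M$.

*Proof.* Let $\mu_*=(2A_0)^{-d}$.

*Case $\mu\ge\mu_*$.* Lemmas 15 and 16, the bound $a_j\le1$, and Markov's inequality for $C_j$ give
$$\mu_*/16\le\mathbb P(H=0)\,\mathbb P(H=1)\le\mathbb V[H]\lesssim\Theta^\theta\mathcal D(H)+C/\Theta.$$
Taking $\Theta$ to be a large multiple of $C$ gives $1\lesssim C^\theta\mathcal D(H)$.

*Case $\mu<\mu_*$.* Put $\delta=A_0\mu^{1/d}\le1/2$ and $\Theta=32dA_0^{2\gamma+1}C\mu^{-\zeta}$. Conditioning on $V_j$,
$$\mathbb P\big(H>0,\ a_j\le\delta,\ C_ja_j^{2\gamma}>\Theta\big)\le\frac{\mathbb E[C_ja_j^{2\gamma+1}\mathbb I(a_j\le\delta)]}\Theta\le\frac{C\delta^{2\gamma+1}}\Theta\le\frac\mu{32d}.$$
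The last step uses $\zeta+(2\gamma+1)/d\ge1$. Together with Lemma 17, this shows that the $V_j$-measurable events
$$E_j=\{a_j\le\delta,\ C_ja_j^{2\gamma}\le\Theta\}$$
cover $\{H>0\}$ up to probability $\mu/16$. By (2) and Lemma 15,
$$\frac\mu{16}\le\sum_j\mathbb E[H^2\mathbb I_{E_j}]\le2\sum_j\mathbb E\big[\mathbb V[H|V_j]\,\mathbb I_{E_j}\big]\lesssim\Theta^\theta\mathcal D(H).$$

Finally, if $f\le M$, use $\mu_*=1/(2RM^d)$ instead. The first case is unchanged. In the second, the density of $W_{d+1}$ given $W_1$ is at most $M^d$, so $\mathbb E[H|W_{d+1}]\le RM^d\mu\le1/2$. Hence $\mathcal D(H)\ge\mathbb P(H=1)/4\ge\mu/32$. ∎

We pass to general functions by dyadic truncation (Bakry et al., 1995; Barthe et al., 2005).

**Lemma 19.** If $0\le H\le1$, then $\mathbb V[H]^{1+\theta\zeta}\lesssim C^\theta\,\mathcal D(H)$.

*Proof.* Let $m$ be a median of $H$, and let $F$ be either $(H-m)_+$ or $(m-H)_+$. For integers $n\le0$, put
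$$\mu_n=\mathbb P(F>2^n),\qquad F_n=\min\{1,(2^{-n}F-1)_+\}.$$
We have $\mathcal D(H)=\frac12\mathbb E(H-H')^2$, where $H'$ is a conditionally independent copy of $H$ given $W_{d+1}$. The functions $2^nF_n$ are nondecreasing in $F$ and sum to $F$. Hence
$$\sum_n4^n\mathcal D(F_n)\le\mathcal D(F)\le\mathcal D(H).$$

Let $S=\sum_{n<0}4^n\mu_n$, so that $\mathbb EF^2\le4S$. Since $\mu_0=0$, we also have $S=\sum_{n<0}4^{n+1}\mu_{n+1}$. Fix $t>0$ and split this last sum into three parts.

- Indices with $\mu_{n+1}<\mu_n/8$ contribute at most $S/2$.
- Indices with $\mu_n<t$ contribute at most $2t$.
- For the other indices, Lemma 18 applies to $F_n$ and gives $\mu_{n+1}\le\mu_n\lesssim(Ct^{-\zeta})^\theta\mathcal D(F_n)$.

Adding the bounds for the two choices of $F$,
$$\mathbb V[H]\lesssim(Ct^{-\zeta})^\theta\mathcal D(H)+t.$$
Take $t$ to be a small multiple of $\mathbb V[H]$. ∎

The remaining step is the standard passage from a weak Poincaré inequality to a rate of decay (Liggett, 1991; Röckner and Wang, 2001; Andrieu et al., 2022).

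*Proof of the upper bounds in Theorem 6.* Let $Qh(w)=\mathbb E[h(W_{d+1})|W_1=w]$, and let $Q^*$ be its adjoint under the stationary law. Both operators preserve the class of functions with values in $[0,1]$. For such $h$, Lemma 19 gives
$$\mathbb V[h]-\mathbb V[Q^*h]=\mathcal D(h)\ge\eta\,\mathbb V[h]^{1+\theta\zeta},\qquad\eta=1/(AC^\theta)\le1.\tag{7}$$
Also,
$$\mathbb V[h]-\mathbb V[Qh]=\mathbb E\big(h(W_{d+1})-Qh(W_1)\big)^2\ge\mathcal D(Qh)\ge\eta\,\mathbb V[Qh]^{1+\theta\zeta}.$$
Either $\mathbb V[Qh]\ge\mathbb V[h]/2$, or the left side exceeds $\mathbb V[h]/2$. Hence, after enlarging $A$, the lower bound in (7) also holds for $\mathbb V[h]-\mathbb V[Qh]$.

Note that $\mathcal F_0=\sigma(\mathbf U_t:t\le1)$ and $\mathcal F^k=\sigma(\mathbf U_t:t\ge k)$.

If $\zeta=0$, then (7) extends to all of $L^2$ by affine invariance and density. The Markov property gives
$$\rho(k)\le\exp\{-\tfrac\eta2\lfloor(k-1)/d\rfloor\},$$
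which implies (1).

If $\zeta>0$, let $v_n$ be either $\mathbb V[Q^nh]$ or $\mathbb V[Q^{*n}h]$. Then $v_{n+1}\le v_n-\eta v_n^{1+1/\lambda}$. By convexity, $v_{n+1}^{-1/\lambda}\ge v_n^{-1/\lambda}+\eta/\lambda$, and so $v_n\le(\lambda/(\eta n))^\lambda$. For $n=\lfloor(k-1)/(2d)\rfloor\ge1$, the Markov property and Cauchy–Schwarz give
$$\alpha(k)\le\sup_{0\le h,h'\le1}|\mathrm{Cov}(Q^{*n}h,Q^nh')|\le\Big(\frac\lambda{\eta n}\Big)^\lambda\lesssim(C^\theta/k)^\lambda.$$
The trivial bound $\alpha(k)\le1$ covers the remaining cases. ∎

*Proof of Theorem 7.* If $c^2\le C$ everywhere, Lemma 15 with $\Theta=C$ and Lemma 16 give $\mathbb V[H]\lesssim C^\theta\mathcal D(H)$. If $f\le M$, the last assertion of Lemma 18 and the proof of Lemma 19 give the same inequality. Conclude as in the case $\zeta=0$. ∎

### A.3 Proof of the lower bounds in Theorems 5 and 6

**Lemma 20 (Traps).** Let $J\subset[0,1]$ be an interval of length $a\le1/2$ with middle third $J'$, and let $n\ge1$ be an integer. There is a symmetric, positive semidefinite transition density $g(y|z)$ on $[0,1]$ such that
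$$\int_0^1|g(\cdot|z)|_\gamma^2\,dz\le A_1a^{-2\gamma}n^{1/\theta},$$
where $A_1$ depends only on $(\gamma,d)$. Started uniformly on $J'$, the corresponding chain stays in $J$ for $n$ steps with probability at least $1-1/(4d)$.

*Proof.* Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Write $J=[x,x+a]$ and $w=a/N$, where $N\ge2$ is an integer. Put
$$\psi_j(y)=\psi\Big(\frac{y-x}w-j\Big)\quad(1\le j<N),\qquad\Psi=\sum_{j=1}^{N-1}\psi_j.$$
These functions are supported in $J$. Also, $\int\psi_j=w$, and $\Psi=1$ on $[x+w,x+a-w]$.

If $q$ is $\psi_j$ or $\Psi$, then $\|q^{(r)}\|_1\lesssim w^{1-r}$ for each fixed integer $r\ge1$. Integration by parts gives $|\langle q,\phi_i\rangle|\lesssim w(iw)^{-r}$. Use $r=1$ for $i\le1/w$ and some $r>\gamma+1$ for larger $i$. Since $\gamma>1/2$, this yields $|q|_\gamma^2\lesssim w^{1-2\gamma}$.

For a partition of unity $(\xi_l)$, define
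$$g(y|z)=\sum_l\frac{\xi_l(z)\xi_l(y)}{\int\xi_l}.$$
This kernel is symmetric and positive semidefinite. It draws a label $l$ with probability $\xi_l(z)$, and then draws $y$ with density proportional to $\xi_l$. By convexity,
$$\int|g(\cdot|z)|^2_\gamma\,dz\le\sum_l\frac{|\xi_l|_\gamma^2}{\int\xi_l}.\tag{8}$$

*Case $\gamma\le3/2$.* Use the partition $(\Psi,1-\Psi)$ with $N=12dn$. The bound (8) is $\lesssim w^{1-2\gamma}/a\lesssim a^{-2\gamma}n^{2\gamma-1}$. Under the uniform stationary law, a given step goes from $J$ to its complement with probability at most $\int_J(1-\Psi)=w$. From a uniform start on $J'$, the probability of leaving $J$ within $n$ steps is therefore at most $3nw/a=1/(4d)$.

*Case $\gamma>3/2$.* Use the partition $(\psi_1,\dots,\psi_{N-1},1-\Psi)$ with $N=\lceil9+6\sqrt{dn}\,\rceil$. The bound (8) is $\lesssim Nw^{-2\gamma}\lesssim a^{-2\gamma}n^{\gamma+1/2}$. While the labels lie in $\{2,\dots,N-2\}$, they form a symmetric random walk with steps in $\{-1,0,1\}$, and the chain stays in $J$. The first label lies in $[N/3-1,\,2N/3+1]$. By Kolmogorov's maximal inequality, the probability of leaving within $n$ steps is at most $n/(N/3-3)^2\le1/(4d)$. ∎

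*Proof of the lower bound in Theorem 6(a).* Take $J=[0,1/2]$ and $f(y|\mathbf u)=g(y|u_d)$. With a uniform start, the series consists of $d$ interleaved independent stationary chains. For large $C$, the choice $n=\lfloor(C/(4^\gamma A_1))^\theta\rfloor\ge1$ satisfies Assumption 3.

Let $G$ be the transition operator of $g$, and let $h=2\mathbb I_J-1$, which has mean zero and norm one. Lemma 20 gives $\int_{J'}G^nh\ge1/12$. Since $|J'|=1/6$,
$$\langle h,G^{2n}h\rangle=\|G^nh\|_2^2\ge1/24.$$
The spectral measure of $h$ is a probability measure on $[0,1]$. By monotonicity for $k\le2n$ and Jensen's inequality for $k>2n$,
$$4\alpha(k)\ge\mathrm{Cov}(h(Y_0),h(Y_{kd}))=\langle h,G^kh\rangle\ge24^{-1-k/(2n)}.\qquad∎$$

*Proof of sharpness in Theorem 5.* Let $X$ and $Y$ be consecutive states of the same $g$-chain, with $n$ arbitrary. Then $\rho(X,Y)^{2n}\ge1/24$. Thus $1-\rho^2(X,Y)\le(\log24)/n$, while $\bar c^{\,2\theta}\lesssim n$. ∎

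*Proof of the lower bounds in Theorem 6(b).* Define
$$f(y|\mathbf u)=\begin{cases}g(y|u_d)&\text{if }u_1,\dots,u_{d-1}\in J,\\ 1&\text{otherwise.}\end{cases}$$
Since $\int f(y|\mathbf u)\,du_d=1$, the uniform law on $[0,1]^d$ is stationary. Moreover,
$$\mathbb E[c^2(\mathbf U_0)]\le A_1a^{d-1-2\gamma}n^{1/\theta}=A_1a^{d\zeta}n^{1/\theta}.$$
Given $\mathbf U_0\in(J')^d$, the series evolves as $d$ interleaved independent $g$-chains until it first leaves $J$. Therefore
$$\mathbb P\big(\mathbf U_0\in(J')^d,\ \mathbf U_t\in J^d\text{ for }0\le t\le n\big)\ge\tfrac34(a/3)^d.\tag{9}$$
Since $\mathbb P(\mathbf U_n\in J^d)\le1/2$, this gives $\alpha(n)\ge(a/3)^d/4$. The lower bound on $\alpha^*(k)$ follows by taking
$$n=k,\qquad a=\min\Big\{\frac12,\Big(\frac{C}{A_1k^{1/\theta}}\Big)^{1/(d\zeta)}\Big\}.$$

For a single series, install one trap on each interval $[2^{-l},2^{1-l})$, $l\ge l_0$, with $n_l=\lfloor(2^{ld\zeta}/l^2)^\theta\rfloor$. The traps act on disjoint sets of $(u_1,\dots,u_{d-1})$. Hence the uniform law is still stationary, and (9) holds for each trap. For large $l_0$,
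$$\mathbb E[c^2(\mathbf U_0)]\le A_1\sum_{l\ge l_0}l^{-2}\le1.$$
Finally, $\alpha(n_l)\gtrsim2^{-ld}=n_l^{-\lambda+o(1)}$. The ratios $n_{l+1}/n_l$ are bounded and $\alpha$ is nonincreasing, so $\alpha(k)\ge k^{-\lambda+o(1)}$ along all integers. The upper bound from Section A.2 gives equality. ∎

### A.4 Proof of the corollaries

*Proof of Corollary 8.* Take $\gamma=2$, so that $\theta=2/5$. Since $|\beta_i|\le\sqrt2$, we have $c^2\le2\pi^4I^5$ everywhere, and Theorem 7 applies.

For sharpness, Fejér (1916) gives a nonnegative polynomial $F(t)=1+2\sum_{i=1}^Ib_i\cos(it)$ with $b_1=\cos(\pi/(I+2))$. The density
$$f(y|\mathbf u)=\tfrac12F(\pi(y-u_d))+\tfrac12F(\pi(y+u_d))=1+\sum_{i=1}^Ib_i\phi_i(u_d)\phi_i(y)$$
preserves the uniform design. It satisfies $\rho(k)\ge\mathrm{Cov}(\phi_1(Y_0),\phi_1(Y_{kd}))=b_1^k\ge e^{-Ak/I^2}$. ∎

*Proof of Corollary 9.* The first condition is equivalent to $\theta\zeta<1$. Theorem 6 then gives $\sum_k\alpha(k)\lesssim C^\theta$. The covariance at lag $k$ is at most $4\alpha(k)$ in absolute value, which proves the variance bound. A bounded stationary sequence with summable $\alpha$ satisfies the central limit theorem (Ibragimov, 1962).

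For the second claim, take the single trap of Section A.3 with $n=T$, and let $h=\mathbb I(\mathbf u\in J^d)$. The mean of $h$ is at most $1/2$. By (9), $\bar h_T=1$ with probability $\gtrsim a^d\gtrsim T^{-\lambda}$. ∎

*Proof of Corollary 10.* Let $\Phi=(\phi_1,\dots,\phi_I)$, so that $\|\Phi\|^2\le2I$. For a cell with $p_B=\mathbb P(\mathbf U_0\in B)>0$, let $b_B=\mathbb E[\Phi(Y_0)\mid\mathbf U_0\in B]$, and let $\hat b_B$ be its estimate. By orthogonality, the loss is at most the first two terms of the stated bound plus $\sum_Bp_B\|\hat b_B-b_B\|^2$.

By (1), $\sigma=1+2\sum_{k\ge1}\rho(k)\le AC^\theta$. Every square-integrable $h$ satisfies
$$\mathbb V\Big[\sum_{t=1}^Th(\mathbf U_t,Y_t)\Big]\le\sigma T\,\mathbb V[h(\mathbf U_0,Y_0)].$$
If $N_B$ is the number of visits to $B$, it follows that
$$\mathbb P(N_B<Tp_B/2)\le\frac{4\sigma}{Tp_B},\qquad\mathbb E\Big\|\sum_{t=1}^T\mathbb I(\mathbf U_t\in B)(\Phi(Y_t)-b_B)\Big\|^2\le2I\sigma Tp_B.$$
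Also, $\|\hat b_B-b_B\|^2\le8I$ always. Splitting according to whether $N_B\ge Tp_B/2$ gives $p_B\,\mathbb E\|\hat b_B-b_B\|^2\le40\sigma I/T$. Summing over the cells completes the proof. ∎
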